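# A SHORT PROOF OF THE SQUARE-ROOT RULE FOR TWO-STAGE BANDIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

AMS *subject classifications.* Primary 62C10; secondary 62L05.

*Key words and phrases.* Two-armed bandit, patient horizon, optimal sample size, Bayes regret, order statistics, comparison of priors.

## ABSTRACT

Suppose that $N$ patients are to receive one of two treatments in two stages, and that the aim is to maximize the expected number of successes. Cheng, Su and Berry found the dominant terms of the optimal first-stage allocations, with one unknown success rate and with two. This article gives a short proof of both theorems, with the same constants and under weaker conditions on the prior. With one unknown rate, the second-stage regret is exactly the expectation of a fixed function of a uniform order statistic. With two, the prior can be replaced by one under which the arms are independent and one rate is uniform. The regret then splits into two one-arm regrets.

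## 1. INTRODUCTION

A larger clinical trial gives a better chance of selecting the superior treatment, but it also assigns more patients to the inferior one. Anscombe (1963) and Colton (1963) proposed resolving this conflict by maximizing the total benefit to all $N$ patients who will be treated, during the trial or after it.

In the model considered here, responses on arms 1 and 2 are independent Bernoulli variables given the success rates $\theta_1$ and $\theta_2$. The unknown rates have prior density $\pi$. The first stage assigns $n_i$ patients to arm $i$. All remaining patients receive the arm with the larger posterior mean.

Cheng, Su and Berry, in a manuscript cited below as CSB, determined the optimal $n_1$ and $n_2$ to first order as $N\to\infty$; see also Cheng, Su and Berry (2003). Their proof proceeds through twelve lemmas. It uses an expansion of the posterior mean, a sharp large deviation formula, Stirling's formula, and the approximation of binomial sums by double integrals. The two-arm case requires a further normal approximation, integrated over a strip around the diagonal.

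Square-root rules for a single unknown rate appeared earlier in acceptance sampling (Guthrie and Johns 1959, Hald 1968). Stallard et al. (2017) extended the rule to exponential families, working with conjugate priors. Feit and Berman (2019) and Azevedo et al. (2020) studied normal responses. Komiyama et al. (2024) allowed dependent priors and adaptive sampling of Bernoulli arms, and determined the regret of the final choice up to a constant factor. I know of no proof, other than the original, of the theorems of CSB in their full generality.

Several ingredients of the present proof have precedents. Treating the operating characteristic of a sampling plan as a distribution function is familiar in acceptance sampling (Hald 1981). Squared error is a mixture of two-action losses (Schervish 1989, Ehm et al. 2016), and bounding estimation error by testing error goes back at least to Ziv and Zakai (1969). Discarding distant parameter values by a preliminary test is standard in Bayesian asymptotics (van der Vaart 1998, Ch. 10). Huang, Hou and Tan (2026) obtain lower bounds for a different criterion by passing to a locally flat subprior near ties. The contribution here is to combine such devices so that the two-arm theorem follows from the one-arm case, and neither requires an approximation to the posterior mean.

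Write $\sigma^2(x)=x(1-x)$, and let $Z$ be standard normal. Besides elementary facts about expectations, two standard results are used.

* *The central limit theorem.* If $S_n$ is binomial$(n,p_n)$ and $p_n\to\lambda\in(0,1)$, then $(S_n-np_n)/\sqrt n$ converges in distribution to $\sigma(\lambda)Z$.
* *Hoeffding's (1963) inequality.* If $Y$ is a sum of independent variables confined to intervals of lengths $\ell_i$, and $t>0$, then each of $P(Y-EY\ge t)$ and $P(Y-EY\le -t)$ is at most $\exp(-2t^2/\sum\ell_i^2)$.

Section 2 takes $\theta_2$ to be a known constant $\lambda$ and proves Theorem 2.1 of CSB, including the case of a prior that vanishes at $\lambda$. Section 3 proves their Theorem 3.1, according to which the optimal allocations to two unknown arms satisfy

$$n_i^*\sim\Big[\frac{cN}{2\{E(\theta_1\vee\theta_2)-E\theta_i\}}\Big]^{1/2},\qquad c=\int_0^1\sigma^2(x)\,\pi(x,x)\,dx .$$

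Section 4 compares the two proofs.

## 2. ONE KNOWN ARM, TWO STAGES

Let $\theta_2=\lambda$ and write $\theta$ for $\theta_1$. The known arm yields no information, so the first stage consists of $n$ patients on arm 1. If $S$ is their number of successes, the expected proportion of successes among all patients is

$$W_N(n)=\frac1N\Big\{nE\theta+(N-n)E\big[E(\theta|S)\vee\lambda\big]\Big\}.$$

The regrets per patient in the first and second stages are

$$d=E(\theta\vee\lambda)-E\theta,\qquad r_n(\pi,\lambda)=E(\theta\vee\lambda)-E\big[E(\theta|S)\vee\lambda\big].$$

Maximizing $W_N$ is therefore the same as minimizing

$$L_N(n)=N\{E(\theta\vee\lambda)-W_N(n)\}=dn+(N-n)\,r_n(\pi,\lambda).\tag{2.1}$$

The regret $r_n$ is nonnegative. It is nonincreasing in $n$, since $S$ is sufficient and extra responses can be ignored.

Lemma 2.1 gives $r_n$ exactly, and Lemma 2.2 gives its dominant term. Lemma 2.3, which also serves in Section 3, converts that term into a sample size.

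Let $U_1<\dots<U_n$ be the order statistics of $n$ independent uniform variables on $(0,1)$, and put $U_0=0$ and $U_{n+1}=1$.

**LEMMA 2.1.** *For every prior density $\pi$ and every $\lambda\in[0,1]$,*

$$r_n(\pi,\lambda)=\min_{0\le k\le n+1}EG(U_k),\qquad\text{where}\quad G(x)=\int_\lambda^x(t-\lambda)\pi(t)\,dt.\tag{2.2}$$

*For the uniform prior $\pi\equiv1$, uniformly in $\lambda\in[0,1]$,*

$$r_n(1,\lambda)=\frac{\sigma^2(\lambda)}{2n}+O(n^{-2}).\tag{2.3}$$

PROOF. The rule that selects arm 1 when $S\in A$ has regret

$$E\big[(\theta-\lambda)(\mathbf 1\{\theta>\lambda\}-\mathbf 1\{S\in A\})\big].$$

The minimum over $A$ is $r_n$, attained at $A=\{s:E(\theta|S=s)>\lambda\}$. Raising $s$ by one reweights the posterior by the increasing function $\theta/(1-\theta)$, which cannot lower its mean. So it suffices to minimize over the sets $A=\{s\ge k\}$, $0\le k\le n+1$.

Take the uniform variables independent of $\theta$, and realize $S$ as the number of them below $\theta$. Then

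$$S\ge k\iff U_k<\theta.\tag{2.4}$$

Given $U_k=x$, the regret is $\int_0^1(t-\lambda)(\mathbf 1\{t>\lambda\}-\mathbf 1\{t>x\})\pi(t)\,dt=G(x)$. This proves (2.2).

If $\pi\equiv1$, then $G(x)=(x-\lambda)^2/2$. The variable $U_k$ has mean $p=k/(n+1)$ and variance $\sigma^2(p)/(n+2)$, so

$$2EG(U_k)-\frac{\sigma^2(\lambda)}{n+2}=(p-\lambda)^2+\frac{\sigma^2(p)-\sigma^2(\lambda)}{n+2}.$$

The last term is at most $|p-\lambda|/n$ in absolute value. Hence the right side is at least $-1/(4n^2)$ for every $k$, and at most $2/n^2$ for the $p$ nearest to $\lambda$. This proves (2.3). $\square$

**LEMMA 2.2.** *Let $0<\lambda<1$, $v\ge0$ and $q=v+2$. If $\pi(x)/|x-\lambda|^v\to a\in(0,\infty)$ as $x\to\lambda$, then*

$$n^{q/2}\,r_n(\pi,\lambda)\to\frac aq\,E|\sigma(\lambda)Z|^q .$$

*In particular, $n\,r_n(\pi,\lambda)\to\sigma^2(\lambda)\pi(\lambda)/2$ if $\pi$ is continuous and positive at $\lambda$.*

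PROOF. The function $G$ is continuous and is positive except at $\lambda$, where $G(x)\sim a|x-\lambda|^q/q$. Thus $G(x)=|x-\lambda|^qg(x)$, with $g$ continuous and positive on $[0,1]$ and $g(\lambda)=a/q$. For a sequence $k=k_n$, put

$$X_n=\sqrt n\,(U_k-\lambda),\qquad b_n=\sqrt n\,(k/n-\lambda).$$

Suppose that $b_n$ tends to a finite limit $b$, possibly along a subsequence. By (2.4) and the central limit theorem,

$$P(X_n<t)=P\big(S\ge k\mid\theta=\lambda+t/\sqrt n\big)\to P\big(b+\sigma(\lambda)Z<t\big).$$

By (2.4) and Hoeffding's inequality at $\theta=k/n\pm t/\sqrt n$,

$$P(|X_n-b_n|>t)\le2e^{-2t^2},\qquad t>0.\tag{2.5}$$

Hence $|X_n|^q$ is uniformly integrable and $U_k\to\lambda$ in probability, so

$$n^{q/2}EG(U_k)=E\big[|X_n|^qg(U_k)\big]\to\frac aq\,E|b+\sigma(\lambda)Z|^q.\tag{2.6}$$

The choice $k=\lceil n\lambda\rceil$ has $b=0$ and gives the required upper bound.

Now let $k$ attain the minimum in (2.2). By Jensen's inequality and the upper bound,

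$$(\min g)\,|EX_n|^q\le n^{q/2}r_n=O(1).$$

Since $|EX_n-b_n|\le n^{-1/2}$, the sequence $b_n$ is bounded. Every limit point of $n^{q/2}r_n$ therefore equals the right side of (2.6) for some $b$. That expression is even and convex in $b$, so it is smallest at $b=0$. $\square$

**LEMMA 2.3.** *Let $\alpha,K,d_1,\dots,d_j$ be positive. Let $R(n)\ge0$ be defined for vectors $n=(n_1,\dots,n_j)$ of nonnegative integers and be nonincreasing in each coordinate. Suppose that $R(n)\sim K\sum n_i^{-\alpha}$ as $\min n_i\to\infty$. If $n^*$ minimizes*

$$L_N(n)=\sum d_in_i+\Big(N-\sum n_i\Big)R(n)$$

*subject to $\sum n_i\le N$, then $n_i^*\sim(\alpha KN/d_i)^{1/(\alpha+1)}$ as $N\to\infty$.*

PROOF. Put $s=N^{1/(\alpha+1)}$, so that

$$\frac{L_N(n)}s=\sum d_i\frac{n_i}s+\Big(1-\frac{\sum n_i}N\Big)s^\alpha R(n).$$

For $t\in[0,\infty]^j$ let $F(t)=\sum(d_it_i+Kt_i^{-\alpha})$, which is infinite if some $t_i$ is $0$ or $\infty$. Its unique minimizer $\tau$ has coordinates $\tau_i=(\alpha K/d_i)^{1/(\alpha+1)}$.

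If $n$ is feasible and $n/s\to t$ along a sequence $N\to\infty$, then $L_N(n)/s\to F(t)$. This is immediate if some $t_i=\infty$, or if all $t_i$ lie in $(0,\infty)$. In the remaining case all $t_i$ are finite and one is zero. Raising each $n_i$ to $n_i\vee\lceil\varepsilon s\rceil$ then shows that $\liminf s^\alpha R(n)\ge K\varepsilon^{-\alpha}$ for every $\varepsilon>0$, so the limit is infinite, as claimed.

Comparing $n^*$ with the allocation $n_i=\lceil\tau_is\rceil$ shows that every limit point $t$ of $n^*/s$ in the compact space $[0,\infty]^j$ satisfies $F(t)\le F(\tau)$. Hence $n^*/s\to\tau$. $\square$

The first theorem now follows. CSB assume that $\pi_0$ is Lipschitz near $\lambda$, but continuity at $\lambda$ is enough.

**THEOREM 2.1.** *Let $0<\lambda<1$ and $\pi(x)=|x-\lambda|^v\pi_0(x)$, where $v\ge0$ and $\pi_0$ is continuous and positive at $\lambda$. Then every optimal first-stage size satisfies*

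$$n^*\sim\left[\frac{2^{v/2}\,\Gamma(\frac{v+3}2)\,\pi_0(\lambda)\,[\sigma(\lambda)]^{v+2}}{\Gamma(\frac12)\,\{E(\theta\vee\lambda)-E\theta\}}\;N\right]^{2/(v+4)}.$$

PROOF. Since $P(\theta<\lambda)>0$, we have $d>0$. By Lemma 2.2, Lemma 2.3 applies to (2.1) with $j=1$, $\alpha=q/2$ and $K=\pi_0(\lambda)[\sigma(\lambda)]^qE|Z|^q/q$. Substitute $E|Z|^q=2^{q/2}\Gamma(\frac{q+1}2)/\Gamma(\frac12)$ and $q=v+2$. $\square$

The error term in Corollary 2.1 of CSB also follows from (2.2). It is not needed later.

**COROLLARY 2.1.** *Let $0<\lambda<1$, let $\pi$ be Lipschitz near $\lambda$, and suppose $K=\sigma^2(\lambda)\pi(\lambda)/2>0$. Then $n^*\sim(KN/d)^{1/2}$ and*

$$W_N(n^*)=E(\theta\vee\lambda)-2(Kd/N)^{1/2}+O(N^{-3/4}).$$

PROOF. The first assertion is the case $v=0$ of the theorem. For the second, note that $G(x)=\pi(\lambda)(x-\lambda)^2/2+O(|x-\lambda|^3)$ on $[0,1]$. If $k$ is optimal either for $\pi$ or for the uniform prior, the proof of Lemma 2.2 shows that $b_n$ is bounded, and (2.5) gives $E|U_k-\lambda|^3=O(n^{-3/2})$. Using each of these two values of $k$ in the other problem,

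$$r_n(\pi,\lambda)=\pi(\lambda)r_n(1,\lambda)+O(n^{-3/2})=K/n+O(n^{-3/2}).$$

Thus $L_N(n)=dn+KN/n+O(N^{1/4})$, both at $n=n^*$ and at $n=\lceil(KN/d)^{1/2}\rceil$. These give the lower and upper bounds, respectively, in $L_N(n^*)=2(KdN)^{1/2}+O(N^{1/4})$. $\square$

## 3. TWO UNKNOWN ARMS, TWO STAGES

Now let $\pi$ be a joint density on $(0,1)^2$, with no assumption of independence. Let $S$ and $T$ count the first-stage successes on arms 1 and 2, and put $M_i=E(\theta_i|S,T)$. The expected proportion of successes is

$$W_N(n_1,n_2)=\frac1N\big\{n_1E\theta_1+n_2E\theta_2+(N-n_1-n_2)E(M_1\vee M_2)\big\}.$$

As in (2.1), an optimal allocation minimizes

$$d_1n_1+d_2n_2+(N-n_1-n_2)R(\pi),\tag{3.1}$$

where $d_i=E(\theta_1\vee\theta_2)-E\theta_i$ and $R(\pi)=E(\theta_1\vee\theta_2)-E(M_1\vee M_2)$. The regret $R(\pi)$ depends on $n_1$ and $n_2$. As before, it is nonnegative and nonincreasing in each.

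A rule $\phi$ selects an arm as a function of $(S,T)$. Its regret when $(\theta_1,\theta_2)=(x,y)$ is

$$\rho_\phi(x,y)=|x-y|\,P_{x,y}(\phi\text{ selects the worse arm}).$$

For any integrable $f\ge0$ on the square, define $R(f)=\min_\phi\iint\rho_\phi f$. This agrees with the definition above when $f$ is a probability density, because the best rule selects the larger posterior mean.

Put $h=1/n_1+1/n_2$. The next two lemmas will show that

$$R(\pi)/h\to c/2\quad\text{as }h\to0,\tag{3.2}$$

with no restriction on the ratio $n_1/n_2$. The first treats a special class of priors, and the second reduces the general case to that class.

**LEMMA 3.1.** *Let $f(x,y)=w(y)$, where $w\ge0$ is continuous on $[0,1]$, and put $c_w=\int_0^1\sigma^2(y)w(y)\,dy$. Then $R(f)/h\to c_w/2$ as $h\to0$.*

PROOF. The case $w\equiv0$ is trivial, so by scaling we may take $w$ to be a probability density. Under the prior $f$, the rate $\theta_1$ is uniform and $(\theta_1,S)$ is independent of $(\theta_2,T)$. Thus $M_1=E(\theta_1|S)$ and $M_2=E(\theta_2|T)$. Write $R(f)=J_1+J_2$, where

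$$J_1=E(\theta_1\vee M_2)-E(M_1\vee M_2),\qquad J_2=E(\theta_1\vee\theta_2)-E(\theta_1\vee M_2).$$

We evaluate $J_2$ in two ways. First condition on $(\theta_2,T)$ and use $E(\theta_1\vee y)=(1+y^2)/2$. Since the posterior mean minimizes mean squared error,

$$2J_2=E\theta_2^2-EM_2^2=E(\theta_2-M_2)^2\le E(\theta_2-T/n_2)^2=c_w/n_2.\tag{3.3}$$

Conditioning instead on $\theta_1=\lambda$ gives

$$J_2=\int_0^1r_{n_2}(w,\lambda)\,d\lambda .$$

The integrand is nonnegative, and Lemma 2.2 applies at every $\lambda\in(0,1)$ with $w(\lambda)>0$. By Fatou's lemma, $\liminf n_2J_2\ge c_w/2$. Together with (3.3), this shows that $n_2J_2\to c_w/2$.

For $J_1$, condition on $T$ and use (2.3):

$$J_1=E\,r_{n_1}(1,M_2)=\frac{E\sigma^2(M_2)}{2n_1}+O(n_1^{-2}).$$

Since $EM_2=E\theta_2$, (3.3) gives $E\sigma^2(M_2)=c_w+2J_2\to c_w$. Hence $n_1J_1\to c_w/2$ as well. Finally, $R(f)/h$ is a weighted average of $n_1J_1$ and $n_2J_2$. $\square$

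**LEMMA 3.2.** *Let $f,g\ge0$ be integrable and let $\eta>0$. If $f\le g$ on the strip $|x-y|<2\eta$, then $R(f)\le R(g)+o(h)$ as $h\to0$.*

PROOF. Let $\phi$ be optimal for $g$, and put $D=S/n_1-T/n_2$. Let $\psi$ select arm 1 if $D>\eta$, select arm 2 if $D<-\eta$, and follow $\phi$ otherwise.

Consider the event $|D-(x-y)|<\eta$. On this event, $|D|>\eta$ implies that $\psi$ selects the better arm, while $|D|\le\eta$ implies that $\psi=\phi$ and $|x-y|<2\eta$. Bounding the probability of the complementary event by Hoeffding's inequality gives

$$\rho_\psi(x,y)\le\rho_\phi(x,y)\,\mathbf 1\{|x-y|<2\eta\}+2e^{-2\eta^2/h}.$$

Integrating against $f$ yields $R(f)\le R(g)+2e^{-2\eta^2/h}\iint f$. $\square$

CSB assume that $\pi$ is Lipschitz and positive on a strip around the diagonal. This implies the hypotheses of the next theorem.

**THEOREM 3.1.** *Suppose that $\pi$ is uniformly continuous on $\{(x,y)\in(0,1)^2:|x-y|<\delta\}$ for some $\delta>0$, and that $c=\int_0^1x(1-x)\pi(x,x)\,dx>0$. Then every optimal allocation satisfies*

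$$n_i^*\sim\Big[\frac{cN}{2\{E(\theta_1\vee\theta_2)-E\theta_i\}}\Big]^{1/2},\qquad i=1,2.$$

PROOF. The function $w(y)=\pi(y,y)$ extends continuously to $[0,1]$. Given $\varepsilon>0$, uniform continuity provides a strip around the diagonal on which

$$(w(y)-\varepsilon)\vee0\;\le\;\pi(x,y)\;\le\;w(y)+\varepsilon .$$

Apply Lemma 3.2 to each inequality, and Lemma 3.1 to the two outer functions. Since $\sigma^2\le1$,

$$\frac{c-\varepsilon}2\le\liminf_{h\to0}\frac{R(\pi)}h\le\limsup_{h\to0}\frac{R(\pi)}h\le\frac{c+\varepsilon}2 .$$

This proves (3.2). Because $c>0$, the density $\pi$ is positive near some interior point of the diagonal, so $d_1$ and $d_2$ are positive. Now apply Lemma 2.3 to (3.1) with $j=2$, $\alpha=1$ and $K=c/2$. $\square$

## 4. DISCUSSION

The proof in CSB first locates the boundary of the Bayes rule and then integrates the error probabilities on either side of it. Here the regret is kept as a minimum over rules. With one unknown arm, (2.2) performs the integration exactly, and Jensen's inequality supplies all that is needed about the best threshold. Lemmas 2.1 and 2.2 thus replace the eight lemmas in Section 2 of CSB, and dispense with the posterior expansion, the sharp large deviation formula and Stirling's formula.

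With two unknown arms, no further distributional approximation is made. Lemma 3.2 disposes of the dependence between the arms and of the prior away from the diagonal. The corners of the square, where the binomial variance vanishes and normal approximations are not uniform, need no separate treatment. This is because (2.3) is uniform on $[0,1]$ and Fatou's lemma requires only pointwise limits.

The argument also explains the form of the answer. In Lemma 3.1 each arm contributes to the regret, to first order, half the variance of its sample proportion, integrated against the prior density of a tie. This is why the same constant $c$ appears for both arms, and why the optimal allocations differ only through the first-stage regrets $d_1$ and $d_2$.

## REFERENCES

Anscombe, F. J. (1963). Sequential medical trials. *J. Amer. Statist. Assoc.* **58** 365–383.

Azevedo, E. M., Deng, A., Montiel Olea, J. L., Rao, J. & Weyl, E. G. (2020). A/B testing with fat tails. *J. Political Economy* **128** 4614–4672.

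Cheng, Y., Su, F. & Berry, D. A. Asymptotic optimal group sequential strategies in two-armed bandit problems. Manuscript. (Cited as CSB.)

Cheng, Y., Su, F. & Berry, D. A. (2003). Choosing sample size for a clinical trial using decision analysis. *Biometrika* **90** 923–936.

Colton, T. (1963). A model for selecting one of two medical treatments. *J. Amer. Statist. Assoc.* **58** 388–400.

Ehm, W., Gneiting, T., Jordan, A. & Krüger, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *J. Roy. Statist. Soc. Ser. B* **78** 505–562.

Feit, E. M. & Berman, R. (2019). Test & roll: profit-maximizing A/B tests. *Marketing Science* **38** 1038–1058.

Guthrie, D. & Johns, M. V. (1959). Bayes acceptance sampling procedures for large lots. *Ann. Math. Statist.* **30** 896–925.

Hald, A. (1968). Bayesian single sampling attribute plans for continuous prior distributions. *Technometrics* **10** 667–683.

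Hald, A. (1981). *Statistical Theory of Sampling Inspection by Attributes.* Academic Press.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Huang, Y., Hou, Y. & Tan, V. Y. F. (2026). Bayesian best-arm identification with abstention: a polynomial-to-exponential phase transition. arXiv:2606.29203.

Komiyama, J., Ariu, K., Kato, M. & Qin, C. (2024). Rate-optimal Bayesian simple regret in best arm identification. *Math. Oper. Res.* **49**. arXiv:2111.09885.

Schervish, M. J. (1989). A general method for comparing probability assessors. *Ann. Statist.* **17** 1856–1879.

Stallard, N., Miller, F., Day, S., Hee, S. W., Madan, J., Zohar, S. & Posch, M. (2017). Determination of the optimal sample size for a clinical trial accounting for the population size. *Biometrical Journal* **59** 609–625.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

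Ziv, J. & Zakai, M. (1969). Some lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory* **15** 386–391.
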